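# MINIMAX ESTIMATION OF A NORMAL MEAN ON CONNECTED SETS AND CONTINUOUS GRAPHS

Claude

*Autonomous unpublished manuscript*

Let $X$ be $N_p(\theta,I)$ and let $\rho(K)$ be the minimax quadratic risk subject to $\theta\in K$. We prove that $\rho(K)\ge 1-\pi^2/m^2$ for every connected set $K$ of diameter at least $2m$, whatever $p$ may be. Bickel's two-term expansion for an interval is thus a lower bound for all such sets. Similarly $\rho(K)\ge k(1-\pi^2/m^2)$ for the graph of any continuous map on $[-m,m]^k$. Among continuous graphs over $m\bar\Omega$, where $\Omega\subset R^k$ is a fixed bounded convex domain, the flat one has the smallest minimax risk up to $o(m^{-2})$. If $K$ is compact with covering dimension $k$, then $\rho(mK)\ge k-O(m^{-2})$. The proofs use no prior distribution. They construct a hypersurface on which a given estimate can be improved by almost one unit of risk.

*Key words and phrases.* Minimax, restricted parameter space, Stein's identity, Poincaré inequality, topological dimension.

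## 1. Introduction

Bickel (1981) showed that the minimax risk for a normal mean in $[-m,m]$ is $1-\pi^2/m^2+o(m^{-2})$. He found $k-k\pi^2/m^2+o(m^{-2})$ for the cube $[-m,m]^k$ and $k-4\gamma^2/m^2+o(m^{-2})$ for the ball of radius $m$ in $R^k$, where $\gamma$ is the first positive zero of $J_{k/2-1}$. He also raised the problem of other growing regions. We ask whether one can make these problems easier by bending the region, or crumpling it continuously, in a space of higher dimension.

There are reasons to expect that one can. If $\theta=(t,h(t))$, the additional coordinates carry information about $t$, so projection gives no lower bound. Indeed, two points with first coordinates $\pm1$ have minimax risk near $0$ if they are far apart in another direction. Curvature can help as well. On the $k$-sphere of radius $r$ in $R^{k+1}$ the best linear estimate has risk $(k+1)r^2/(k+1+r^2)$, which is less than $k$ for $r^2<k(k+1)$. We show that, to Bickel's order of approximation, the answer is nevertheless no.

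In Section 2 we treat connected sets. In Section 3 we iterate the argument to treat topological cubes and graphs over convex domains.

For flat regions the expansions are due to Bickel and, independently, to Levit (1980) and Berkhin and Levit (1980). Nonasymptotic bounds for flat regions follow from the inequalities of van Trees and of Borovkov and Sakhanenko (1980); see Gill and Levit (1995). These need a differentiable parametrization. The work closest to ours is that of Butler and Levit (2007), who give second order expansions for a fixed smooth closed submanifold as the noise tends to zero. Entropy methods (Yang and Barron, 1999) need no smoothness, but they lose constant factors. We know of no earlier bound for arbitrary connected sets or continuous graphs that has even the correct leading constant.

The main device is modelled on the dimension descent of Schoen and Yau (1979) in the theory of scalar curvature. There one passes to a stable minimal hypersurface and reweights it by a positive solution of the linearized equation (Fischer-Colbrie and Schoen, 1980). With hypersurfaces of prescribed mean curvature this leads to Gromov's cube inequality; see Gromov (2023a), Wang, Xie and Yu (2024) and Bi (2026). Bickel's constants $k\pi^2/m^2$ and $4\gamma^2$ appear in Gromov (2023b) as the stabilized scalar curvatures of the cube and the unit ball. We borrow this scheme but use none of these theorems, which concern smooth metrics. In place of the hypersurface we use a stable solution of an equation of Allen–Cahn type on the sample space. The equation is chosen so that Stein's identity produces exactly the two sides of the Gaussian Poincaré inequality.

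## 2. Connected parameter sets

For an estimate $\delta:R^p\to R^p$ and a set $K\subset R^p$, put

$$R(\theta,\delta)=E_\theta|\delta(X)-\theta|^2,\qquad \rho(K)=\inf_\delta\sup_{\theta\in K}R(\theta,\delta).$$

**THEOREM 2.1.** *If $K\subset R^p$ is connected and has diameter at least $2m$, then*

$$\rho(K)\ge 1-\frac{\pi^2}{m^2}. \tag{2.1}$$

*In particular, $\rho(K)\ge1$ for every unbounded connected $K$.*

By Bickel's theorem the segment attains (2.1) up to $o(m^{-2})$, so the constant $\pi^2$ cannot be improved. We deduce (2.1) from a statement about a single estimate.

**THEOREM 2.2.** *Let $\delta$ be any estimate, let $y:R^p\to R$ be 1-Lipschitz, and let $m>0$. There are an estimate $\delta^*$ and a measurable $c:R^p\to[-m,m]$ such that, for every $\theta\in R^p$,*

$$R(\theta,\delta^*)\le R(\theta,\delta)-1+\frac{\pi^2}{m^2}+\{E_\theta y(X)-E_\theta c(X)\}^2. \tag{2.2}$$

The last term vanishes on a set separating $\{E_\theta y<-m\}$ from $\{E_\theta y>m\}$. For $\delta(x)=x$ and $y(x)=x_1$ we may take $c=0$ and obtain $\delta^*$ by replacing $x_1$ with $0$. The theorem says that every estimate admits such an improvement, on a hypersurface adapted to it.

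**PRELIMINARIES.** We work first on a closed ball $B$ centered at $0$, of radius greater than $1$ and with outer normal $\nu$. A superscript $B$ on $E_\theta$ or $R$ denotes conditioning on $X\in B$. For smooth $\delta$ write

$$Dv=\operatorname{div}v+(\delta(x)-x)\cdot v,\qquad Lg=D\nabla g.$$

If $v$ is smooth and $v\cdot\nu=0$ on $\partial B$, integration by parts gives Stein's identity in the form

$$R^B(\theta,\delta+v)-R^B(\theta,\delta)=E^B_\theta\{2Dv+|v|^2\}. \tag{2.3}$$

Fix a smooth radial 1-Lipschitz map $\Pi_B:B\to B$ which is the identity at distance more than $1$ from $\partial B$ and is constant along rays near $\partial B$. If $y$ is smooth and 1-Lipschitz, so is $y\circ\Pi_B$, and its normal derivative vanishes.

The first lemma is a known form of the Poincaré inequality with remainder; compare Courtade and Fathi (2020).

**LEMMA 2.1.** *For smooth $g$ on $B$, with moments taken under $E=E^B_\theta$,*

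$$\operatorname{Var}g+\tfrac12E|\nabla g-E\nabla g|^2\le E|\nabla g|^2. \tag{2.4}$$

**PROOF.** Assume $Eg=0$ and solve $-\Delta f+(x-\theta)\cdot\nabla f=g$ with $\partial_\nu f=0$. Then $E\nabla g\cdot\nabla f=Eg^2$. The integrated Bochner formula gives $Eg^2\ge E|\nabla^2f|^2+E|\nabla f|^2$, the boundary term being nonnegative because $B$ is convex. Hence

$$E|\nabla g-\nabla f|^2+E|\nabla^2f|^2\le E|\nabla g|^2-Eg^2.$$

This proves $\operatorname{Var}g\le E|\nabla g|^2$. Applying that inequality to the components of $\nabla f$, we see that $E|\nabla g-E\nabla f|^2$ is at most twice the left side of the display. Now (2.4) follows. □

We also need the following case of a theorem of Amann and Crandall (1978). Let

$$N(c)=\Delta c+F(x,c,\nabla c),$$

where $F(x,s,q)$ is smooth and $|F|\le C(1+|q|^2)$ for $x\in B$ and $s$ in bounded sets. Suppose $c_-\le c_+$ are smooth, have zero normal derivative, and satisfy $N(c_-)\ge0\ge N(c_+)$. Then the problem $N(c)=0$, $\partial_\nu c=0$ has a least solution between $c_-$ and $c_+$. By elliptic regularity this solution is smooth on $B$.

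Here is the main step. The function $w$ will be zero until Section 3.

**LEMMA 2.2.** *Let $\delta,y,w$ be smooth on $B$, with $|\nabla y|\le1$ and $\partial_\nu y=0$. Let $\psi:(-r,r)\to R$ be smooth and nondecreasing, with limits $\pm\infty$ at $\pm r$. There are a smooth function $c:B\to(-r,r)$ and a smooth vector field $\xi$ with the following property. Put*

$$g=y-c,\qquad H=w+\psi(c),\qquad \kappa=g-H,\qquad v_\beta=\beta\xi-\kappa\nabla g.$$

*For $0\le\beta<2$ we have $v_\beta\cdot\nu=0$ on $\partial B$ and, throughout $B$,*

$$
\begin{aligned}
2Dv_\beta+|v_\beta|^2&+\beta(2-\beta)|\xi|^2+(2-\beta)|\nabla g|^2\\
&\le g^2-\beta+\Big(\beta+\frac1{2-\beta}\Big)\psi'(c)-H^2+2\nabla w\cdot\nabla g .
\end{aligned}\tag{2.5}
$$

**PROOF.** We solve

$$2Lg=\kappa|\nabla g|^2-g-H,\qquad \partial_\nu g=0. \tag{2.6}$$

Regard $c$ as the unknown and put

$$N(c)=-2Lg+\kappa|\nabla g|^2-g-H.$$

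The principal part is $2\Delta c$, and the remaining terms grow quadratically in $\nabla c$. For a constant $s\in(-r,r)$,

$$N(s)=-\psi(s)(1+|\nabla y|^2)+O(1)$$

uniformly on $B$. Thus $N(-r_0)>0>N(r_0)$ for some $r_0<r$. Only the values of $\psi$ on $[-r_0,r_0]$ matter, so the Amann–Crandall theorem gives a least solution $c$ with $|c|\le r_0$.

In fact $c>-r_0$ on $B$. At a minimum of $c$ we have $\nabla c=0$ and $\Delta c\ge0$; at a boundary minimum this follows from the Neumann condition. If the minimum were $-r_0$, we would have $N(c)\ge N(-r_0)>0$ there.

Next we use the familiar stability of least solutions (compare Sattinger, 1972). Write $\psi'$ for $\psi'(c)$. The linearization of $N$ at $c$ is

$$N'\zeta=2L\zeta-2\kappa\nabla g\cdot\nabla\zeta-\{(1+\psi')|\nabla g|^2-1+\psi'\}\zeta .$$

By the Krein–Rutman theorem and Hopf's lemma, it has a smooth Neumann eigenfunction $\zeta$, strictly positive on $B$, with real eigenvalue $\mu$. Suppose $\mu>0$. For small $\epsilon>0$ we then have

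$$c-\epsilon\zeta>-r_0,\qquad N(c-\epsilon\zeta)=-\epsilon\mu\zeta+O(\epsilon^2)<0.$$

There would be a solution between $-r_0$ and $c-\epsilon\zeta$, contrary to the choice of $c$. Hence $\mu\le0$.

Put $\xi=\nabla\log\zeta$. Both $\xi$ and $\nabla g$ are tangent to $\partial B$. Since $L\zeta/\zeta=D\xi+|\xi|^2$,

$$2D\xi\le-2|\xi|^2+2\kappa\nabla g\cdot\xi+(1+\psi')|\nabla g|^2-1+\psi'. \tag{2.7}$$

Also $\nabla\kappa=(1+\psi')\nabla g-\psi'\nabla y-\nabla w$ and $\kappa(g+H)=g^2-H^2$. So (2.6) gives

$$2D(\kappa\nabla g)=\kappa^2|\nabla g|^2-g^2+H^2+2(1+\psi')|\nabla g|^2-2\psi'\nabla y\cdot\nabla g-2\nabla w\cdot\nabla g. \tag{2.8}$$

Multiply (2.7) by $\beta$, subtract (2.8), and add

$$|v_\beta|^2=\beta^2|\xi|^2-2\beta\kappa\nabla g\cdot\xi+\kappa^2|\nabla g|^2.$$

All terms containing $\kappa$ cancel. We find that the left side of (2.5) is at most

$$g^2-\beta-H^2+2\nabla w\cdot\nabla g+\psi'\{\beta-(2-\beta)|\nabla g|^2+2\nabla y\cdot\nabla g\}.$$

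Since $|\nabla y|\le1$, the expression in braces is at most $\beta+(2-\beta)^{-1}$. As $\psi'\ge0$, this proves (2.5). □

**PROOF OF THEOREM 2.2.** We may assume that $R(\theta_0,\delta)<\infty$ for some $\theta_0$, so that $\delta$ is locally square integrable. Let $B_n$ have radius $n\ge2$. Choose a smooth $\delta_n$ with $\int_{B_n}|\delta_n-\delta|^2\le1/n$. Obtain $y_n$ by mollifying $y$ to within $1/n$ and composing with $\Pi_{B_n}$. For every $\theta$,

$$R^{B_n}(\theta,\delta_n)\to R(\theta,\delta),\qquad E_\theta^{B_n}y_n\to E_\theta y.$$

Apply Lemma 2.2 to $\delta_n,y_n$, with $w=0$, $r=m$, $\beta=1$ and Bickel's score function

$$\psi(s)=\frac\pi m\tan\frac{\pi s}{2m},\qquad\text{for which}\qquad 2\psi'-\psi^2=\frac{\pi^2}{m^2}.$$

Then (2.5) implies

$$2Dv_1+|v_1|^2\le-1+\frac{\pi^2}{m^2}+g^2-|\nabla g|^2.$$

Put $\delta_n^*=\delta_n+v_1$, and denote the function $c$ by $c_n$. By (2.3) and (2.4), for every $\theta$,

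$$R^{B_n}(\theta,\delta_n^*)\le R^{B_n}(\theta,\delta_n)-1+\frac{\pi^2}{m^2}+\{E_\theta^{B_n}(y_n-c_n)\}^2. \tag{2.9}$$

Extend $c_n$ and $\delta_n^*$ by zero outside $B_n$. We have $|c_n|\le m$, and (2.9) at $\theta_0$ bounds $\delta_n^*$ in $L^2$ of each fixed ball. Along a subsequence, therefore, $c_n\to c$ weak-star in $L^\infty$ and $\delta_n^*\to\delta^*$ weakly in $L^2$ of each ball.

For each $\theta$, the right side of (2.9) converges along this subsequence to that of (2.2). By weak lower semicontinuity on each ball, the lower limit of the left side is at least $R(\theta,\delta^*)$. □

**PROOF OF THEOREM 2.1.** Let $0<m'<m$. There are $\theta_\pm\in K$ and an affine $y$ with $|\nabla y|=1$ such that $y(\theta_-)<-m'$ and $y(\theta_+)>m'$. Given $\delta$, apply Theorem 2.2 with $m'$.

The continuous function $y(\theta)-E_\theta c$ changes sign on $K$, and so vanishes at some $\theta\in K$. There

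$$0\le R(\theta,\delta^*)\le R(\theta,\delta)-1+\pi^2/m'^2.$$

Let $m'\uparrow m$. □

## 3. The $k$ dimensional case

Call $k$ pairs $(F_j^-,F_j^+)$ of subsets of $K$ *essential* if every continuous $\Gamma:K\to R^k$ with $\Gamma_j<0$ on $F_j^-$ and $\Gamma_j>0$ on $F_j^+$, for all $j$, has a zero. By the Poincaré–Miranda theorem, the images of the opposite faces of a $k$-cube under any continuous map into $K$ are essential.

**THEOREM 3.1.** *Suppose that $K\subset R^p$ has essential pairs $(F_j^-,F_j^+)$, $1\le j\le k$. Suppose also that there are 1-Lipschitz functions $y_j$ and numbers $m_j>0$ with*

$$E_\theta y_j\le-m_j\ \text{ on }F_j^-,\qquad E_\theta y_j\ge m_j\ \text{ on }F_j^+. \tag{3.1}$$

*Then*

$$\rho(K)\ge\sum_{j=1}^k\Big(1-\frac{\pi^2}{m_j^2}\Big). \tag{3.2}$$

Condition (3.1) holds with an affine $y_j$ if the two sets lie on opposite sides of a slab of width $2m_j$. It also holds if their distance is at least $2m_j+2\sqrt p$; take $y_j(x)=\operatorname{dist}(x,F_j^-)-m_j-\sqrt p$.

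**COROLLARY 3.1.** (a) *The graph $K$ of any continuous map $[-m,m]^k\to R^{p-k}$ has $\rho(K)\ge k(1-\pi^2/m^2)$. The graph of any continuous map $R^k\to R^{p-k}$ has $\rho(K)\ge k$.*

(b) *If $K\subset R^p$ is compact and has covering dimension $k\ge1$, there is a constant $C_K$ such that $\rho(mK)\ge k-C_K/m^2$ for all large $m$.*

The ball is not a product, and (3.2) does not give its sharp constant. We obtain that constant by examining near equality in Lemma 2.2. Let $\Omega\subset R^k$ be bounded, open and convex, and let $\lambda$ be the first Dirichlet eigenvalue of $-\Delta$ on $\Omega$. For continuous $h:m\bar\Omega\to R^{p-k}$ put

$$K_h=\{(s,h(s)):s\in m\bar\Omega\}.$$

**THEOREM 3.2.** *For fixed $k$ and $\Omega$, as $m\to\infty$,*

$$\inf_{p\ge k}\ \inf_h\ \rho(K_h)=k-\frac{4\lambda}{m^2}+o(m^{-2}), \tag{3.3}$$

*and $h=0$ attains the infimum to this order.*

For the unit ball $\lambda=\gamma^2$, and the right side of (3.3) is Bickel's expansion.

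**PROOF OF THEOREM 3.1.** Let $0<m_j'<m_j$. Starting from $\delta_0=\delta$, apply Theorem 2.2 to $(\delta_{j-1},y_j,m_j')$ to obtain $\delta_j$ and $c_j$, for $j=1,\dots,k$. Put $\Gamma_j(\theta)=E_\theta(y_j-c_j)$. For every $\theta$,

$$0\le R(\theta,\delta_k)\le R(\theta,\delta)-\sum_j(1-\pi^2/m_j'^2)+|\Gamma(\theta)|^2.$$

The map $\Gamma$ is continuous. By (3.1) it has a zero in $K$. Let $m_j'\uparrow m_j$. □

**PROOF OF COROLLARY 3.1.** For (a), take $y_j(x)=x_j$; for the second assertion let $m\to\infty$.

For (b) we use the Eilenberg–Otto theorem (Engelking, 1978, Theorem 1.7.9). A compact metric space of dimension $k$ has $k$ pairs of disjoint closed sets such that any $k$ partitions, one between the members of each pair, have a common point. These pairs are essential, since $\{\Gamma_j=0\}$ is such a partition. Let $2d>0$ be the smallest distance between the members of a pair. Then (3.1) holds for $mK$ with $m_j=md-\sqrt p$, once this number is positive. □

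**PROOF OF THEOREM 3.2.** Let $u>0$ be the first eigenfunction and put $W=-2\log u$. Then $W$ is smooth on $\Omega$, tends to $\infty$ at $\partial\Omega$, and is convex (Brascamp and Lieb, 1976, Theorem 6.1). Convexity implies that $|\nabla W|\to\infty$ as $W\to\infty$. The eigenvalue equation becomes

$$2\Delta W-|\nabla W|^2=4\lambda. \tag{3.4}$$

Fix $0<\epsilon<1$.

The upper bound is obtained as in Bickel's paper. Assume $0\in\Omega$. Let $\Psi$ be smooth and compactly supported, and equal to $\nabla W$ near $(1-\epsilon)\bar\Omega$. Put $n=m/(1-\epsilon)$. By Stein's identity and (3.4), the estimate $x-n^{-1}\Psi(x/n)$ on $R^k$ has risk $k-4\lambda/n^2+o(m^{-2})$ uniformly on $m\bar\Omega$. Append zeros if $p>k$, and let $\epsilon\downarrow0$.

For the lower bound, let $q>0$. Suppose that along a sequence $m\to\infty$ there are $p,h,\delta$, all depending on $m$, with

$$\sup_{K_h}R(\theta,\delta)\le k-q/m^2.$$

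It is enough to prove that $q\le4\lambda(1+\epsilon)$.

*Step 1. Auxiliary functions.* Nothing in this step depends on $m,p$ or $h$. Define $\ell$ by $e^{-\ell/4}=\epsilon/(1+\epsilon)$. Choose $b$ so large that $|\nabla W|^2\ge(8\lambda+2)/\epsilon$ wherever $W\ge b-\ell$. Let $Q=\{W\le b+1\}$, a compact convex subset of $\Omega$.

Take a smooth $\chi\ge0$ with compact support in $(b,b+2)$ and $\chi(b+1)=1$. Put

$$y_j=\eta\,\chi(W)\,\partial_jW,$$

extended by zero to $R^k$, with $\eta>0$ so small that each $y_j$ is 1-Lipschitz. Choose $r>0$ with $r\sqrt k<\eta\min_{\partial Q}|\nabla W|$, and let

$$\psi(s)=\tan^3\frac{\pi s}{2r},\qquad |s|<r.$$

Then $\psi(0)=\psi'(0)=0$, and $\psi'=o(\psi^2)$ at $\pm r$. In particular $C_0=\sup(2\psi'-\psi^2)$ is finite and nonnegative.

For $0<\tau<\ell$, choose a smooth $\sigma:R\to(-\infty,b)$ with $0\le\sigma'\le1$ and $\sigma(s)=s$ for $s\le b-\tau$. Set

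$$a(s)=\{1-e^{(\sigma(s)-b)/4}\}^{-1}.$$

Then $a>1$, $0\le4a'\le a^2-a$, and $a(s)<1+\epsilon$ for $s<b-\ell$. Take $\tau$ so small that $a(s)\ge kC_0+2$ for $s\ge b$.

Now let $\Psi$ be a smooth compactly supported field equal to $a(W)\nabla W$ near $Q$. On $Q$ its Jacobian is symmetric and nonnegative definite, and $y_j\Psi_j\ge0$. By (3.4), on $Q$,

$$2\operatorname{div}\Psi-|\Psi|^2\le4\lambda a-\tfrac12a(a-1)|\nabla W|^2,\qquad a=a(W).$$

Where $a\ge1+\epsilon$, the right side is at most $-a$. Therefore, on $Q$,

$$2\operatorname{div}\Psi-|\Psi|^2+kC_0\,1\{W>b\}\le4\lambda(1+\epsilon). \tag{3.5}$$

*Step 2. The descent.* For $t\in Q$ write $\theta(t)=(mt,h(mt))$, and let $\bar x$ denote the first $k$ coordinates of $x\in R^p$. The set $\theta(Q)$ is compact. We may therefore choose a large ball $B$, and a smooth approximation $\delta_0$ to $\delta$ in $L^2(B)$, such that for all $\theta\in\theta(Q)$,

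$$R^B(\theta,\delta_0)\le k-qm^{-2}+m^{-3},\qquad |E^B_\theta X-\theta|\le m^{-1},$$

and $\Pr_\theta(X\in B,\ \Pi_BX=X)\ge1-m^{-1}$.

For $j=1,\dots,k$ in turn, apply Lemma 2.2 to $\delta_{j-1}$. In the roles of $y,w,\psi$ use

$$Y_j(x)=m\,y_j(\overline{\Pi_Bx}/m),\qquad m^{-1}\Psi_j(\bar x/m),\qquad m^{-1}\psi(\cdot/m),$$

the last defined on $(-mr,mr)$. Denote the resulting objects by $c_j,g_j,\kappa_j,\xi_j$, and put

$$\delta_j=\delta_{j-1}+\xi_j-\kappa_j\nabla g_j.$$

Let $\Gamma_j(t)=m^{-1}E^B_{\theta(t)}g_j$. Then $|\Gamma_j(t)-y_j(t)|\le r+o(1)$ uniformly on $Q$. For large $m$ it follows that $\Gamma\cdot\nabla W>0$ on $\partial Q$. By Brouwer's theorem, $\Gamma$ has a zero $t_m\in Q$. Pass to a subsequence on which $t_m\to t\in Q$.

From now on $\theta=\theta(t_m)$, $E=E^B_\theta$, and $\|\cdot\|$ is the corresponding $L^2$ norm. Put

$$R_j=R^B(\theta,\delta_j),\qquad T=\bar X/m,\qquad S_j=c_j/m,\qquad d_j=\|\nabla g_j\|^2-\|g_j\|^2.$$

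Since $Eg_j=0$, we have $d_j\ge0$. Also $T\to t$ in probability. From (2.3) and (2.5),

$$
\begin{aligned}
R^B(\theta,\delta_j+(\beta-1)\xi_j)+\beta(2-\beta)\|\xi_j\|^2&+(1-\beta)\|\nabla g_j\|^2+d_j\\
&\le R_{j-1}-\beta+m^{-2}EU_j(\beta),
\end{aligned}\tag{3.6}
$$

where

$$U_j(\beta)=\Big(\beta+\frac1{2-\beta}\Big)\psi'(S_j)-\{\Psi_j(T)+\psi(S_j)\}^2+2\nabla\Psi_j(T)\cdot\overline{\nabla g_j}.$$

Since $\psi'=o(\psi^2)$ at $\pm r$, there is an $M$, independent of $m,p,h$, such that

$$U_j(\beta)\le M(1+|\nabla g_j|)-\tfrac14\psi(S_j)^2,\qquad 0\le\beta\le\tfrac32. \tag{3.7}$$

If $R_{j-1}$ is bounded, then (3.6) with $\beta=\frac12$ shows that $\|\nabla g_j\|$ is bounded. With $\beta=1$ it then gives $R_j\le R_{j-1}-1+O(m^{-2})$. By induction these conclusions hold for all $j$. Since $R_0\le k+o(1)$ and $R_k\ge0$, we have $R_j\to k-j$.

Summing (3.6) with $\beta=1$ gives

$$q-m^{-1}+m^2\Big\{R_k+\sum_j(\|\xi_j\|^2+d_j)\Big\}\le\sum_jEU_j(1). \tag{3.8}$$

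By (3.7) and (3.8), $\|\xi_j\|\to0$, $d_j\to0$, and $\|\psi(S_j)\|$ is bounded.

*Step 3. The gradients are asymptotically orthonormal.* Let $e_j=E\nabla g_j\in R^p$, a bounded sequence. Lemma 2.1 gives $\|\nabla g_j-e_j\|\to0$. Applied to $g_j-e_j\cdot x$, it then gives $\|g_j-e_j\cdot(X-\theta)\|\to0$. Moreover $\|\kappa_j-g_j\|=O(m^{-1})$.

Take $\beta=\frac32$ in (3.6). Its first term is $R_j+o(1)=R_{j-1}-1+o(1)$. Hence $\|\nabla g_j\|^2\ge1-o(1)$, and so $|e_j|^2\ge1-o(1)$.

Pass to a subsequence on which the $k\times k$ matrix $(e_i\cdot e_j)$ converges to $G$. Then $G_{jj}\ge1$ for each $j$. On the other hand,

$$\delta_0-\theta=(\delta_k-\theta)-\sum_j\xi_j+\sum_j\kappa_j\nabla g_j=\sum_j\{e_j\cdot(X-\theta)\}e_j+o(1),$$

where the remainder tends to zero in $L^1$. Thus $|\delta_0-\theta|^2$ converges in law to $Z^{\mathsf T}G^2Z$, with $Z$ standard normal in $R^k$. Fatou's lemma gives

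$$\sum_{i,j}G_{ij}^2\le\lim R_0=k.$$

Consequently $G=I$.

*Step 4. Conclusion.* The $k\times k$ matrix with columns $\bar e_j$ has operator norm at most $1+o(1)$. The Jacobian of $\Psi$ at $t$ is symmetric and nonnegative definite. Hence

$$\sum_jE\{\nabla\Psi_j(T)\cdot\overline{\nabla g_j}\}=\sum_j\nabla\Psi_j(t)\cdot\bar e_j+o(1)\le\operatorname{div}\Psi(t)+o(1). \tag{3.9}$$

Since $\|g_j\|$ is bounded, $S_j=(Y_j-g_j)/m\to y_j(t)$ in probability. In particular $|y_j(t)|\le r$. Consider the function

$$(z,s)\mapsto2\psi'(s)-\{\Psi_j(z)+\psi(s)\}^2,$$

given the value $-\infty$ at $s=\pm r$. It is bounded above and upper semicontinuous on $R^k\times[-r,r]$. Recall that $y_j(t)\Psi_j(t)\ge0$, and that $y_j(t)=0$ if $W(t)\le b$. Fatou's lemma therefore gives

$$\limsup E\big[2\psi'(S_j)-\{\Psi_j(T)+\psi(S_j)\}^2\big]\le-\Psi_j(t)^2+C_0\,1\{W(t)>b\}. \tag{3.10}$$

Insert (3.9) and (3.10) in (3.8), and apply (3.5). We obtain $q\le4\lambda(1+\epsilon)$, as required. □

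**NOTES:**

1) The bounds also give information for small $m$. Adding noise to the observation shows that $\rho(sK)\le s^2\rho(K)$ for $s\ge1$. Suppose the $y_j$ in Theorem 3.1 are affine and all $m_j$ equal $m\le\pi\sqrt2$. Applying (3.2) to $sK$ with $s=\pi\sqrt2/m$ gives $\rho(K)\ge km^2/(4\pi^2)$.

2) Diameter cannot be replaced by length in Theorem 2.1, since an arbitrarily long curve fits in an arbitrarily small ball. Connectedness cannot be omitted, since $\rho(\{-m,m\})\to0$ as $m\to\infty$.

Two questions remain open here. We have shown that the segment is the easiest connected set of its diameter up to $o(m^{-2})$, but we do not know whether it is exactly the easiest. We also do not know the value of the infimum in (3.3) for nonconvex $\Omega$, where the convexity of $W$ used in (3.9) is no longer available.
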